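\documentclass[preprint,number]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sy}{\mathcal{S}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{Matrix completion characterizes $k$-quasichordal graphs\\ up to a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A graph is $k$-quasichordal if it is a clique-sum of cliques and graphs of treewidth at most $k$. On such a graph, positive semidefinite completability can be tested on the cliques and the subgraphs of treewidth at most $k$. We prove a converse up to a constant factor: every graph on which this test is correct is $82(k+5)$-quasichordal. This holds for real symmetric, complex Hermitian, and Euclidean distance matrices.
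\end{abstract}
\end{frontmatter}

\section{Introduction}\label{Introduction}

Chordal and cycle completable graphs owe their place in matrix theory to local-to-global principles for completion. Chudnovsky and McInnis \cite{CM} extended these two classes to a hierarchy, the \emph{$k$-quasichordal} graphs, which they characterized in three graph-theoretic ways. Theorem \ref{Main}, proven in Section \ref{Characterizing}, ties every level of the hierarchy to matrix completion. We keep their label $(A_k)$. Terminology is collected in Section \ref{Definitions}.

\begin{thm}\label{Main}
Let $k\geq 1$, let $G$ be a finite graph, and let $\F$ be $\mathbb{R}$ or $\mathbb{C}$. Among the following conditions, $(A_k)$ implies $(0_k)$ and $(E_k)$, and each of $(0_k)$ and $(E_k)$ implies $(A_{82(k+5)})$.
\end{thm}
\begin{enumerate}
\item[$(A_k)$] $G$ is $k$-quasichordal.
\item[$(0_k)$] A partial matrix on $G$ over $\F$ is completable whenever it is completable on every clique and on every subgraph of treewidth $\leq k$.
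\item[$(E_k)$] An assignment of lengths to the edges of $G$ is realizable whenever it is realizable on every clique and on every subgraph of treewidth $\leq k$.
\end{enumerate}

The equivalence $(0_1)\leftrightarrow(A_1)$ is the theorem of Grone, Johnson, S\'a, and Wolkowicz \cite{GJSW}. Over $\mathbb{R}$, cycles decide completability on series-parallel graphs \cite{Lau}, so $(0_2)\leftrightarrow(A_2)$ is the theorem of Barrett, Johnson, and Loewy \cite{BJL}, in the form given in \cite{JM}. Its Euclidean counterpart is in \cite{JJK}. These arguments run through an explicit list of forbidden induced subgraphs, and \cite{CM} explains why such a list is hard to obtain for general $k$. Our proof uses no list. The price is the constant: we do not prove the exact implication $(0_k)\rightarrow(A_k)$.

Theorem \ref{Main} rests on the following statement, which is best possible up to the constants.

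\begin{thm}\label{Rays}
Let $k\geq 1$, let $\F$ be $\mathbb{R}$ or $\mathbb{C}$, and let $G$ have treewidth at least $82(k+5)$. Then the cone of positive semidefinite matrices with pattern $G$ has an extreme ray whose support has treewidth greater than $k$. Equivalently, some partial matrix on $G$ is not completable, although it is completable on every subgraph of treewidth $\leq k$.
\end{thm}

The study of these extreme rays goes back to \cite{AHMR}, and that of minimal obstructions to completion goes back to \cite{BJL2}. For quantitative and algebraic aspects of completability, see \cite{BS,SeT}. The standard matricial lower bound on treewidth is Colin de Verdi\`ere's \cite{CdV}, namely the nullity of a positive semidefinite matrix with the strong Arnold property. That nullity is $O(\sqrt{|V(G)|+|E(G)|})$, so on a cubic expander it is at most of the order of the square root of the treewidth. A linear bound needs something else.

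We use nullity only locally. Section \ref{Linking} measures how many disjoint paths lead from the neighborhood of each vertex into the highly connected part of $G$. Section \ref{Raising} builds a matrix whose kernel reflects these numbers at nearly every vertex. Section \ref{Splitting} shows that such a kernel forces all summands of the matrix to be proportional on a large, well-linked set, so that one of them has large treewidth. The device of raising the nullity one vertex at a time comes from Lov\'asz, Saks, and Schrijver \cite{LSS}. The use of spanning neighborhoods to obtain the strong Arnold property follows Alfakih and Ye \cite{AY}.

\section{Definitions}\label{Definitions}

Graphs are finite and simple. For a set $A$ of vertices, $\overline{A}$ is its complement, $N(A)$ is the set of vertices outside $A$ with a neighbor in $A$, and $N[A]=A\cup N(A)$. A \emph{clique-sum} glues two graphs along a clique, possibly empty, and deletes no edges. A graph is \emph{$k$-quasichordal} if repeated clique-sums produce it from cliques and graphs of treewidth $\leq k$.

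Over $\mathbb{R}$, ``Hermitian'' means symmetric. Let $\Sy(G)$ be the real vector space of Hermitian matrices indexed by $V(G)$ that vanish at all pairs of distinct nonadjacent vertices. Let $\Sy_+(G)$ be its cone of positive semidefinite matrices. The \emph{support} of a matrix is the graph of its nonzero off-diagonal entries. For $B\subseteq V(G)$, let $\Sy(K_B)$ consist of all Hermitian matrices that vanish outside $B\times B$. We write $\Omega[A,B]$ for a submatrix, and $\Omega[A]$ for $\Omega[A,A]$. Products and quotients of vectors are taken entrywise.

A \emph{partial matrix} on $G$ specifies the entries of a Hermitian matrix on the diagonal and on the edges. It is \emph{completable on} a subgraph $J$ if some positive semidefinite matrix agrees with it on the vertices and edges of $J$. Edge lengths are \emph{realizable on} $J$ if some map from $V(J)$ to a Euclidean space, of any dimension, gives the edges of $J$ those lengths. If $J$ is not named, it is $G$.

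The partial matrices completable on $J$ form a closed convex cone whose dual is $\Sy_+(J)$, padded with zeros. A finite sum of closed cones of positive semidefinite matrices is closed. Hence, for any family $\mathcal{J}$ of subgraphs,
\begin{equation}\label{Duality}
\text{completability on all $J\in\mathcal J$ implies completability}\iff \Sy_+(G)=\sum_{J\in\mathcal{J}}\Sy_+(J).
\end{equation}
In particular, the two conclusions of Theorem \ref{Rays} are equivalent.

Let $\Omega$ be a positive semidefinite matrix of nullity $j$, indexed by the vertices of a graph $H$. We always write $P$ for a matrix whose $j$ columns are a basis of $\ker\Omega$. A set of vertices is \emph{independent}, \emph{spans}, or is a \emph{basis} according to its rows of $P$. A \emph{relation} is a vector $y$ with $P^*y=0$, that is, a vector in the range of $\Omega$. Thus $B$ is independent when it supports no nonzero relation, and it spans when no nonzero kernel vector vanishes on it. Equivalently, $B$ is independent when $\Omega[\overline B]$ has the rank of $\Omega$, and it spans when $\Omega[\overline B]$ is nonsingular. A vertex $v$ is \emph{rich} if $N(v)$ spans.

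Call $\Omega$ \emph{transversal} if $\Delta\mapsto P^*\Delta P$ maps $\Sy(H)$ onto the Hermitian $j\times j$ matrices. For $\Omega\in\Sy_+(H)$ this is the strong Arnold property. The implicit function theorem gives two standard consequences.
\begin{enumerate}
\item[(T1)] If $\Delta$ is Hermitian and $P^*\Delta P=0$, there is a smooth curve $\Omega+\varepsilon\Delta+\psi(\varepsilon)$ of positive semidefinite matrices of nullity $j$, with $\psi(\varepsilon)\in\Sy(H)$ and $\psi(\varepsilon)=O(\varepsilon^2)$.
\item[(T2)] If $\Omega\in\Sy_+(H)$, the members of $\Sy_+(H)$ of nullity $j$ near $\Omega$ form a real analytic manifold, with tangent space $\{\Delta\in\Sy(H):P^*\Delta P=0\}$.
\end{enumerate}
A transversal $\Omega\in\Sy_+(H)$ is \emph{generic} if each minor that vanishes at $\Omega$ vanishes on a neighborhood of $\Omega$ in this manifold. Generic points are dense. By analyticity, a minor that is nonzero at points of the manifold arbitrarily near $\Omega$ is nonzero at all generic points sufficiently near $\Omega$. So finitely many conditions of independence, spanning, or nonsingularity can be met simultaneously near $\Omega$ if they can be met one at a time.

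\section{Linking}\label{Linking}

Until Section \ref{Characterizing}, let $s=k+5$, and let $G$ have treewidth at least $82s$. By the theorem of Seymour and Thomas \cite{ST}, $G$ has a \emph{haven}: a choice of a component $\beta(S)$ of $G-S$ for each $S$ with $|S|\leq 82s$, such that $\beta(S)\supseteq\beta(S')$ whenever $S\subseteq S'$.

The letter $H$ will denote a graph $G-Q$ with $|Q|\leq 30s$. Put $\beta_H(S)=\beta(Q\cup S)$. The \emph{rank} $r_H(B)$ is the least size of a set $S\subseteq V(H)$ with $\beta_H(S)\cap B=\emptyset$, or $26s$ if there is no smaller such set. Call $B$ \emph{linked} if $r_H(B)=|B|$, and \emph{large} if $r_H(B)=26s$. The next lemma adapts the matroid of a tangle \cite{RS10}.

\begin{lmm}\label{Rank}
The following hold.
\begin{enumerate}
\item[(a)] $r_H$ is the rank function of a matroid. We write $\cl$ for its closure.
\item[(b)] If $B$ is not large, then $\cl(B)=V(H)\setminus\beta_H(S)$ for a linked set $S$ of size $r_H(B)$, each vertex of which has a neighbor in $\beta_H(S)$. We call $S$ the \emph{border} of $B$.
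\item[(c)] $r_{H-v}(B\setminus v)\leq r_H(B)\leq r_{H-v}(B\setminus v)+1$, and $r_H(N[v])=r_H(N(v))=r_{H-v}(N(v))$.
\item[(d)] Let $B$ be linked in $H$. If $v\in B$, or $v\notin\cl(B)$, or $B$ is a border, then $B\setminus v$ is linked in $H-v$.
\end{enumerate}
\end{lmm}

\begin{proof}
(a) Only submodularity needs proof, and only for sets $B_1,B_2$ that are not large. Let $S_i$ attain $r_H(B_i)$, and let $C_i=\beta_H(S_i)$. Let $C$ be $C_1\cap C_2$ or $C_1\cup C_2$. Then $N(C)\subseteq S_1\cup S_2$, so $\beta_H(N(C))$ contains $\beta_H(S_1\cup S_2)\subseteq C$ and therefore lies in $C$. Thus
\[r_H(B_1\cup B_2)+r_H(B_1\cap B_2)\leq|N(C_1\cap C_2)|+|N(C_1\cup C_2)|\leq|S_1|+|S_2|.\]

(b) Let $S$ attain the rank of $\cl(B)$. The complement of $\beta_H(S)$ contains $\cl(B)$ and has rank at most $|S|$, so it equals $\cl(B)$. The minimality of $S$ gives the neighbors. If $\beta_H(T)$ misses $S$, then it lies in $\beta_H(S)$, because it is connected and meets $\beta_H(S)$. So $|T|\geq|S|$.

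(c) The inequalities follow from $\beta_{H-v}(T)=\beta_H(T\cup v)$. If this set misses $N(v)$, it is a component of $H-T$, and so it equals $\beta_H(T)$. This gives the equalities.

(d) The first case follows from (c). The second is the first applied to $B\cup v$. Finally, let $B$ be a border and let $v\in\cl(B)\setminus B$. If $\beta_{H-v}(T)$ misses $B$, it lies in $\beta_H(B)$ and so misses $N(v)$. It then equals $\beta_H(T)$, whence $|T|\geq|B|$.
\end{proof}

Let $L_j(H)$ be the set of vertices $v$ of $H$ with $r_H(N(v))\geq j$.

\begin{lmm}\label{Chain}
There are an integer $d$ with $0\leq d\leq k+2$ and induced subgraphs $H_0\subseteq\dots\subseteq H_d$, each missing fewer than $4s$ vertices of $G$, with the following properties.
\begin{enumerate}
\item[(a)] $L_d(H_d)$ is large in $H_d$. If $d\leq k+1$, then $L_{d+1}(H_d)$ is not.
\item[(b)] For $j<d$, the set $L_{j+1}(H_j)$ is large in $H_j$. The graph $H_{j+1}$ has four more vertices than $H_j$, and each of them has $j+1$ neighbors that form a linked set of $H_j$.
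\end{enumerate}
\end{lmm}

\begin{proof}
For $|Q|<4s$, let $f(Q)$ be the greatest $j\leq k+2$ for which $L_j(G-Q)$ is large in $G-Q$. Among the sets minimizing $4f(Q)+|Q|$, choose a largest one, $Q$. Put $d=f(Q)$ and $H_d=G-Q$. Then (a) holds, and $|Q|+4d\leq 4(k+2)<4s$. Moreover,
\[f(Q\cup Q')>d-|Q'|/4\quad\text{whenever } Q'\subseteq V(H_d) \text{ and } 0<|Q'|\leq 4d.\]

Given $H_{j+1}$, delete four vertices in succession to obtain $H_j$. By the inequality, $L_{j+1}$ of the current graph is large before and after each deletion. Each time, delete a vertex of this set, and reserve $j+1$ of its neighbors that are linked in what remains, using Lemma \ref{Rank}(c). The closures of the sets reserved earlier in this round have total rank at most $3s$, so we may choose the vertex outside them. By Lemma \ref{Rank}(d), the reserved sets stay linked.
\end{proof}

If $N(v)$ is not large in $H$, let $S_v$ be the border of $N[v]$, and put
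\[A_v=\cl(N[v])\setminus S_v=\{u: N[u]\subseteq\cl(N[v])\}.\]
Then $v\in A_v$ and $N(A_v)\subseteq S_v$. Write $u\preceq v$ if $u\in A_v$. This is a preorder, since it says that $\cl(N[u])\subseteq\cl(N[v])$. A \emph{class} is an equivalence class of this preorder. The class of $v$ has rank at most $|S_v|$.

\begin{lmm}\label{Terminals}
Let $H$ miss fewer than $4s$ vertices of $G$. Let $X\supseteq L_{s+1}(H)$ be a set that is not large. Then there are disjoint sets $I,U\subseteq V(H)\setminus X$ with the following properties.
\begin{enumerate}
\item[(a)] $|I|\geq 7s$, and no $u\in I$ and $v\in U$ satisfy $u\preceq v$.
\item[(b)] Each element of $I$ lies above at most $s$ elements of $I$ and is comparable with at most $3s$. Some $u_0\in I$ is comparable with no other element of $I$.
\item[(c)] Any disjoint $I_1,I_2\subseteq I$ with $|I_1|=|I_2|\leq s$ are joined by $|I_1|$ disjoint paths with interiors in $U$.
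\end{enumerate}
\end{lmm}

\begin{proof}
Delete the border of $X$ from $H$ to obtain $H'$, and let $C=\beta_{H'}(\emptyset)$. Then $C$ misses $X$ and is large in $H'$. Collect the classes of $\preceq$, restricted to $C$, from the top down. Each has rank at most $s$, so we reach a set $W$ that is upward closed in $C$ and has $20s\leq r_{H'}(W)<21s$. Let $U=C\setminus W$, and let $S$ be the border of $W$ in $H'$.

If $|T|<|S|$, then $\beta_{H'}(T)$ meets both $W$ and $\beta_{H'}(S)$, so it contains a path from $W$ to $S$. By Menger's theorem, there are $|S|$ disjoint paths in $H'$ from $W$ to $S$, each meeting $W$ only at its start and $S$ only at its end. They lie in $C\setminus\beta_{H'}(S)$. Let $I$ be the set of their starts.

Suppose that $|T|\leq s$, that $I'\subseteq I$, and that $|I'|>|T|$. We claim that some path starting in $I'$ avoids $T$ and ends next to $C'=\beta_{H'}(S\cup T)$. Indeed, more than $|T\cap\beta_{H'}(S)|$ of these paths avoid $T$, while $N(C')\subseteq S\cup(T\cap\beta_{H'}(S))$. If the claim failed, then $|N(C')|<|S|$. Since $\beta_{H'}(N(C'))=C'$ misses $W$, this is impossible.

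The set $C'$ is connected, lies in $U$, and avoids $T$. So the claim, applied to $I_1$ and $I_2$, gives (c) by Menger's theorem. With $T=S_v\cap V(H')$, the claim also gives $|I\cap A_v|\leq s$ for each $v\in I$.

Hence fewer than half of the elements of $I$ lie below more than $2s$ elements of $I$. Discard those, leaving at least $10s$. Choose a survivor $u_0$, and discard the other elements comparable with it. At least $7s$ remain.
\end{proof}

\section{Raising}\label{Raising}

In this section, $\Omega\in\Sy_+(H)$ has nullity $j\leq k+2$, so $j+3\leq s$. Call $\Omega$ \emph{ample} if it is generic, every set of rank at least $s$ spans, and the set of rich vertices is large. Call it \emph{good} if, in addition, every linked set of size at most $j$ is independent. We will show that the graph $H_d$ of Lemma \ref{Chain} has a good matrix of nullity $d$.

\begin{lmm}\label{Free}
Let $Z$ be a basis of rich vertices. Then $\Omega$ is transversal. If $\Omega$ is generic, then the following hold.
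\begin{enumerate}
\item[(a)] Each submatrix of $\Omega[\overline Z]$ has the greatest rank that this submatrix attains on $\Sy(H-Z)$.
\item[(b)] If $H-Z$ has $m$ disjoint paths from $A$ to $A'$, then $(\Omega[\overline Z]^{-1})[A,A']$ has rank at least $m$.
\end{enumerate}
\end{lmm}

\begin{proof}
Let $z\in Z$. As $w$ ranges over the vectors supported on $N(z)$, the vector $P^*w$ ranges over $\F^j$. So the matrices $\Delta=e_zw^*+we_z^*$, for all $z\in Z$, already span a space that $\Delta\mapsto P^*\Delta P$ maps onto the Hermitian matrices. Thus $\Omega$ is transversal, and restriction to $\overline Z$ is a submersion from the manifold in (T2) to $\Sy(H-Z)$. This proves (a).

For (b), take a positive definite matrix whose support is the union of the paths. The minor of its inverse on the starts and ends of the paths is nonzero. By Jacobi's complementary minor formula and (a), the same holds for $\Omega[\overline Z]$.
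\end{proof}

\begin{lmm}\label{Zeros}
Let $\Omega$ be ample and let $y\neq0$. If $\supp(\Omega y)$ is linked and has size at most $j+1$, then the set of rich vertices at which $y$ vanishes has rank less than $3s$.
\end{lmm}

\begin{proof}
Suppose that this set, $R$, has rank at least $3s$. Let $A=\supp y$ and $B=\supp(\Omega y)\subseteq N[A]$. Choose a basis $Z\subseteq R$. The submatrix $\Omega[N[A]\setminus(B\cup Z),A]$ has $y$ as a null vector. Let $y'$ be a left null vector, padded with zeros. The rank of the submatrix is maximal by Lemma \ref{Free}(a), so $y'^*\Delta y=0$ for all $\Delta\in\Sy(H-Z)$. Diagonal choices of $\Delta$ show that $y'$ vanishes on $A$, and single edges then show that $y'=0$. So the submatrix has fewer rows than columns, and
\[|N(A)|<|B|+|Z\cap N(A)|<2s.\]

Consequently $R\setminus N(A)$ has rank greater than $s$. Choosing $Z$ inside this set instead, we get $|N(A)|<|B|$. The connected set $\beta_H(N(A))$ meets $R$, so it misses $N[A]\supseteq B$. Then $B$ is not linked, a contradiction.
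\end{proof}

\begin{lmm}\label{Borders}
Let $\Omega$ be ample and let $i\leq j$. If every border of size at most $i$ is independent, so is every linked set of size at most $i$.
\end{lmm}

\begin{proof}
Let $\rho$ be a relation supported on such a linked set $B$. Let $S$ be the border of $B$, and let $A=\cl(B)\setminus S$. Since $\beta_H(S)$ spans, $\Omega[A]$ is nonsingular. Choose $y$ supported on $A$ with $\Omega y=\rho$ on $A$. Then $\rho-\Omega y$ is a relation supported on $S$, so $\rho=\Omega y$. As $y$ vanishes on $\beta_H(S)$, Lemma \ref{Zeros} forces $y=0$.
\end{proof}

The next lemma is the main step. Given bases $B_1$ and $B_2$, a \emph{loading} of $\Omega$ is a positive semidefinite matrix of nullity $j$ of the form $\Omega'-w_1w_1^*-w_2w_2^*$, where $\Omega'\in\Sy(H)$ and $\supp w_i\subseteq B_i$. It is \emph{small} if $\Omega'-\Omega$, $w_1$, and $w_2$ are small. Suppose that new vertices $v_1$ and $v_2$ are adjacent to all of $B_1$ and $B_2$, respectively. Then the loading is a Schur complement of
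\begin{equation}\label{Loading}
\begin{pmatrix}\Omega'&w_1&w_2\\ w_1^*&1&0\\ w_2^*&0&1\end{pmatrix}\in\Sy_+(H+v_1+v_2),
\end{equation}
which also has nullity $j$.

\begin{lmm}\label{Key}
Let $\Omega$ be ample, and let $B_1,B_2$ be bases. Let $A$ be a linked set whose proper subsets are independent. Let $B$ be a spanning set of size $|A|$ that is linked or a basis. Then there are arbitrarily small loadings whose $[\overline A,\overline B]$ submatrix is nonsingular. If $B_2=B$, we can take $w_1=0$.
\end{lmm}

\begin{proof}
Suppose not. Note that $|A|\leq j+1$. A null vector of $\Omega[\overline A,\overline B]$ is a vector $x$ that vanishes on $B$ and has $\supp(\Omega x)\subseteq A$. Since $B$ spans, $x$ is determined by the relation $\Omega x$. Hence the nullity of the submatrix is exactly one, at $\Omega$ and at all sufficiently small loadings.

At each such loading, let $x$ and $x'$ be nonzero right and left null vectors, padded with zeros. Let $u$ and $u'$ be the kernel vectors of the loading that agree on $B_2$ with $x$ and $x'$, respectively. All four can be chosen to vary smoothly along smooth curves of loadings.

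\emph{Step 1.} We claim that at every sufficiently small loading with $w_2=0$,
\begin{equation}\label{Star}
x'^*\Delta x=u'^*\Delta u\qquad\text{for all }\Delta\in\Sy(H).
\end{equation}
By transversality, the space $\{\Delta\in\Sy(H)+\Sy(K_{B_2}):P^*\Delta P=0\}$ is spanned by its elements of the form $\Delta_0-ww^*$, where $\Delta_0\in\Sy(H)$ and $\supp w\subseteq B_2$. By (T1), with $\varepsilon\geq0$, each of these is the initial velocity of a curve of loadings. The determinant vanishes along the curve, and its derivative is a nonzero multiple of $x'^*\Delta x$. So $x'^*\Delta x=0$ on the whole space.

Given $\Delta\in\Sy(H)$, choose $\Delta'\in\Sy(K_{B_2})$ with $P^*\Delta'P=P^*\Delta P$. Then $x'^*\Delta x=x'^*\Delta'x=u'^*\Delta'u=u'^*\Delta u$, as claimed.

\emph{Step 2.} Now evaluate at $\Omega$. If $u=0$ or $u'=0$, then (\ref{Star}) shows that $x$ and $x'$ have disjoint supports. One of them vanishes on a set of rich vertices of rank at least $13s$, contrary to Lemma \ref{Zeros}. If $B_2=B$, then $u=0$, and we have only needed loadings with $w_1=0$. This proves the last sentence of the lemma.

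So $u$ and $u'$ are nonzero, and their zero sets have rank less than $s$. Let $Z$ be a basis of rich vertices. Choose $T\supseteq Z$ with $|T|<3s$ such that $u$ and $u'$ have no zeros on $C=\beta_H(T)$. By (\ref{Star}), $x\overline{x'}=u\overline{u'}$, so $x$ and $x'$ have no zeros on $C$ either. On $C$, put $\xi=x/u$ and $\kappa=x/u'$.

It suffices to find $T'$ with $|T'|<20s$ such that $\xi$ or $\kappa$ is constant on $\beta_H(T\cup T')$. For then some vector $y=x-cu$ or $y=x-cu'$ vanishes there. It has $\Omega y=\Omega x\neq0$, and its rich zeros have rank greater than $26s-23s$. This contradicts Lemma \ref{Zeros}.

If $\F=\mathbb{C}$, then (\ref{Star}) gives $x_a\overline{x'_b}=u_a\overline{u'_b}$ on each edge $ab$. So $\xi$ is constant on $C$, and we are done.

\emph{Step 3.} Let $\F=\mathbb{R}$. On an edge $ab$ within $C$, equation (\ref{Star}) reads $x_ax'_b+x_bx'_a=u_au'_b+u_bu'_a$. Substituting $x'=uu'/x$ gives
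\[(\xi_a-\xi_b)(\kappa_a-\kappa_b)=0.\]
Let $E_1$ consist of the edges within $C$ with $\xi_a\neq\xi_b$, and $E_2$ of those with $\kappa_a\neq\kappa_b$. Let $V_i$ be the set of ends of $E_i$. By Step 1 and continuity, the equation $\xi_a=\xi_b$ holds for $ab\in E_2$ at all sufficiently small loadings with $w_2=0$.

Let $\Gamma$ be $\Omega[\overline Z]^{-1}$, padded with zeros. We will bound the rank of $\Gamma[V_1,V_2]$. Let $\mathcal{D}$ be the span of the vectors $u_be_a-u_ae_b$ for $ab\in E_2$. Note that $\xi\mathcal{D}=\mathcal{D}$. For $\delta\in\mathcal{D}$, put $\alpha=\Gamma\delta$ and $\alpha'=-\Gamma(\xi\delta)$. Let $\mathcal{D}_0$ be the subspace on which
\[\Omega\alpha=\delta,\qquad\Omega\alpha'=-\xi\delta,\qquad\alpha|_A=0,\qquad\alpha|_{B_1}=\alpha'|_{B_1}=0.\]
The first two equations hold automatically outside $Z$, so $\mathcal{D}_0$ has codimension at most $5j+1$ in $\mathcal D$.

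Fix $\delta\in\mathcal{D}_0$. Take a smooth curve $\Omega(\varepsilon)$ of loadings with $w_2=0$, starting at $\Omega$ with velocity $\Delta$. Along it,
\[\alpha^T\Omega(\varepsilon)x(\varepsilon)+\alpha'^T\Omega(\varepsilon)u(\varepsilon)=0.\]
Differentiating gives $\alpha^T\Delta x+\alpha'^T\Delta u+\delta^T(\dot x-\xi\dot u)=0$. The last term is zero, since $\dot x-\xi\dot u=\dot\xi u$ on $C$ and $\dot\xi$ agrees at the ends of each edge of $E_2$. As in Step 1, it follows that
\[\alpha^T\Delta x+\alpha'^T\Delta u=0\]
for all $\Delta\in\Sy(H)+\Sy(K_{B_1})$ with $P^T\Delta P=0$. Since $\alpha$ and $\alpha'$ vanish on the basis $B_1$, the equation holds for all $\Delta\in\Sy(H)$.

Diagonal choices of $\Delta$ give $\alpha'=-\xi\alpha$ on $C$. An edge $ab$ within $C$ then gives $(\xi_a-\xi_b)(\alpha_au_b-\alpha_bu_a)=0$. So $(\Gamma\delta)/u$ equals $\Gamma(\xi\delta)/x$ on $C$, and this function agrees at the ends of each edge of $E_1$. If $\delta\in\mathcal{D}_0\cap\xi\mathcal{D}_0$, then both $(\Gamma\delta)/u$ and $(\Gamma\delta)/x$ agree at those ends. As $x/u$ does not, $\Gamma\delta$ vanishes on $V_1$. Thus $\delta\mapsto(\Gamma\delta)|_{V_1}$ has rank at most $10j+2$ on $\mathcal{D}$.

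We have $x'/u'=1/\xi$ on $C$ at all the loadings considered. So the same argument applies with $x',u',B$ in place of $x,u,A$. It gives the same bound on the span $\mathcal{D}'$ of the vectors $u'_be_a-u'_ae_b$, for $ab\in E_2$. The ratio $u/u'=\kappa/\xi$ differs at the ends of each edge of $E_2$, so $\mathcal{D}+\mathcal{D}'=\mathbb{R}^{V_2}$. Therefore $\Gamma[V_1,V_2]$ has rank at most $20j+4<20s$.

By Lemma \ref{Free}(b) and Menger's theorem, some $T'$ with $|T'|<20s$ separates $V_1$ from $V_2$ in $H-Z$. The connected set $\beta_H(T\cup T')\subseteq C$ misses $V_1$ or $V_2$. Hence $\xi$ or $\kappa$ is constant on it.
\end{proof}

\begin{lmm}\label{Adding}
Let $\Omega$ be ample, and suppose that every linked set of size less than $j$ is independent. Let $v$ be a vertex of $G$ outside $H$ whose neighbors in $H$ span. Then $H+v$ has good matrices of nullity $j$ arbitrarily near $\Omega\oplus1$.
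\end{lmm}

\begin{proof}
The matrix $\Omega\oplus 1$ is transversal; take a generic matrix sufficiently near it. Choose a basis $B$ among the neighbors of $v$. Apply Lemma \ref{Key} with $B_2=B$ to each linked $j$-set $A$ of $H$. By (\ref{Loading}) with $v_1$ omitted, each such $A$ is a basis for the new matrix. So every set of rank at least $j+1$ in $H+v$ spans. Rich vertices remain rich, and the new matrix is ample.

Let $S$ be a border of $H+v$ with $|S|\leq j$. By Lemma \ref{Rank}(d), $S\setminus v$ is linked in $H$. If $v\notin S$, then $S$ extends to a linked $j$-set of $H$ and is independent. If $v\in S$, then $S\setminus v$ is independent already for $\Omega$. Choose $w$ supported on $B$ so that $w^*P$ is outside the span of the rows of $S\setminus v$. Transversality and (T1) give small loadings with $w_1=0$ and $w_2=\sqrt{\varepsilon}\,w$. For these, the kernel row of $v$ is $-\sqrt{\varepsilon}\,(w^*P+o(1))$, so $S$ is independent. Now apply Lemma \ref{Borders}.
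\end{proof}

\begin{lmm}\label{Good}
For each $j\leq d$, the graph $H_j$ of Lemma \ref{Chain} has a good matrix of nullity $j$.
\end{lmm}

\begin{proof}
For $j=0$, take a generic positive definite matrix. Now let $\Omega$ be good for $H=H_j$, where $j<d$. Call the four new vertices of $H_{j+1}$ by the names $v_1,v_2,z,v$. Let $A$ be a linked $(j+1)$-set of $H$ consisting of neighbors of $z$, and let $B_i$ be a basis of neighbors of $v_i$.

Take a generic matrix $\Omega_1$ for $H+v_1+v_2$, of nullity $j$, sufficiently near $\Omega\oplus I_2$. Two applications of Lemma \ref{Adding} show that $\Omega_1$ is good. By Lemma \ref{Key} and (\ref{Loading}), the submatrix $\Omega_1[\overline A,\overline B]$ is nonsingular for every linked $(j+1)$-set $B$ of $H$.

The set $A$ supports a nonzero relation $\rho=\Omega_1x$. Put
\begin{equation}\label{Raise}
\Omega_2=\begin{pmatrix}\Omega_1&\rho\\ \rho^*&\rho^*x\end{pmatrix}\in\Sy_+(H+v_1+v_2+z).
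\end{equation}
Its kernel is $\{(y,c):\Omega_1y=-c\rho\}$, of dimension $j+1$. If such a vector vanishes on a linked $(j+1)$-set $B$ of $H$, then $y$ is a null vector of $\Omega_1[\overline A,\overline B]$. So $y=0$, and then $c=0$.

Thus every set of rank at least $j+1$ in $H$ spans for $\Omega_2$. It follows that the vertices of $L_{j+1}(H)$ are rich and include a basis, so $\Omega_2$ is transversal. It also follows that every set of rank at least $j+4$ in the new graph spans, and $j+4\leq s$.

If $S$ is a border of the new graph with $|S|\leq j$, then $S\setminus z$ is linked in $H+v_1+v_2$. So $S\setminus z$ is independent for $\Omega_1$, and $S\cup z$ is independent for $\Omega_2$. A generic matrix sufficiently near $\Omega_2$ keeps all these properties. It is therefore ample, and by Lemma \ref{Borders} its linked sets of size at most $j$ are independent. The neighbors of $v$ span, so Lemma \ref{Adding} finishes the induction.
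\end{proof}

\section{Splitting}\label{Splitting}

We now prove Theorem \ref{Rays}. Suppose it fails for $G$. Let $\mathcal{J}$ be the set of spanning subgraphs of $G$ of treewidth $\leq k$. Then every matrix in $\Sy_+(G)$ \emph{splits} as $\sum_{J\in\mathcal{J}}\Omega_J$, with $\Omega_J\in\Sy_+(J)$. Padding with zeros shows that the same holds for induced subgraphs. Take $d$ and $H=H_d$ from Lemma \ref{Chain}, and let $\Omega$ be a good matrix for $H$ of nullity $d$.

\begin{lmm}\label{Nullity}
$d\leq k+1$.
\end{lmm}

\begin{proof}
Apply Cholesky factorization along a perfect elimination ordering of a chordal supergraph of $J$ with cliques of size at most $k+1$. It writes each member of $\Sy_+(J)$ as a sum of matrices $ww^*$ with $|\supp w|\leq k+1$. So $P^*\Sy_+(H)P$ lies in the closed cone generated by the matrices $(P^*w)(P^*w)^*$ for such $w$.

If $d>k+1$, some $y\in\F^d$ is not one of the vectors $P^*w$. For $\eta>0$, choose $\Delta\in\Sy(H)$ with $P^*\Delta P=yy^*+\eta I_d$. Then $\Omega+\varepsilon\Delta$ is positive definite for small $\varepsilon>0$. So $yy^*+\eta I_d$ lies in the cone, and hence so does $yy^*$. Every summand of $yy^*$ is a multiple of it, which contradicts the choice of $y$.
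\end{proof}

By Lemma \ref{Chain}(a), the set $L_{d+1}(H)$ is not large. If its rank is less than $d$, add classes from $L_d(H)\setminus L_{d+1}(H)$ until the rank is at least $d$. Call the result $X$. It is not large, and it contains a linked $d$-set $Z$, which is a basis of rich vertices for $\Omega$.

For $v\notin X$, the border $S_v$ has size at most $d$, so it is independent for $\Omega$. Moreover $A_v\cap X=\emptyset$. Indeed, if $u\in A_v\cap X$, then the flats $\cl(N[u])\subseteq\cl(N[v])$ both have rank $d$, which puts $v$ in the class of $u$.

\begin{lmm}\label{Invariance}
Let $Y\subseteq V(H)\setminus X$, and let $\Theta\in\Sy(H[Y])$ be positive definite. Then $\Theta=\sum_{J\in\mathcal{J}}\Theta_J$, where $\Theta_J\in\Sy_+(J[Y])$ and $\Theta^{-1}\Theta_J$ preserves $\F^A$ for every down-set $A$ of $(Y,\preceq)$.
\end{lmm}

\begin{proof}
We first show that a dense set of positive definite matrices $\Lambda_0\in\Sy(H-Z)$ extend to matrices $\Lambda\in\Sy_+(H)$ for which every $S_v$ with $v\notin X$ is independent.

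Write $Z=\{z_1,\dots,z_d\}$ and $N_i=N(z_i)\setminus\{z_{i+1},\dots,z_d\}$. Take as parameters a nonsingular $\Lambda_0\in\Sy(H-Z)$ and vectors $c_i$ supported on $N_i$. Suppose that $\Lambda_{i-1}$ has been built and that $N_i$ spans for it. Project $c_i$ orthogonally onto the relations supported on $N_i$. Adjoin the result as the column of $z_i$, as in (\ref{Raise}), to obtain $\Lambda_i$. Put $\Lambda=\Lambda_d$. If $\Lambda_0$ is positive definite, then $\Lambda\in\Sy_+(H)$.

These operations are rational in the real coordinates of the parameters. The spanning conditions and the independence of the sets $S_v$ therefore define a Zariski open set. It is nonempty, because $\Omega$ itself arises in this way. To see this, note that the kernel of $\Omega[V(H)\setminus\{z_i,\dots,z_d\}]$ consists of the kernel vectors of $\Omega$ that vanish on $z_i,\dots,z_d$. It has dimension $i-1$, and $N_i$ spans for it since $z_i$ is rich. This proves the density.

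Split such an extension as $\Lambda=\sum\Lambda_J$. Each $\Lambda_J$ vanishes on $\ker\Lambda$. So for $v\notin X$, the column $\Lambda_Je_v$ is a relation for $\Lambda$, supported on $A_v\cup S_v$. Choose $y$ supported on $A_v$ with $\Lambda y=\Lambda_Je_v$ on $A_v$. The difference is a relation supported on $S_v$, so it is zero. Hence
\[\Lambda[\overline X]^{-1}\Lambda_J[\overline X]\,e_v\in\F^{A_v}\qquad\text{for all }v\notin X.\]
Let $\Lambda_0$ tend to the direct sum of $\Theta$ and an identity matrix. The matrices $\Lambda_J[\overline X]$ stay bounded. Pass to a convergent subsequence, and restrict the limits to $Y$.
\end{proof}

\begin{lmm}\label{Scalar}
Let $I$ be as in Lemma \ref{Terminals}. Let $D$ be a positive definite matrix indexed by $I$ such that $D[I_1,I_2]$ is nonsingular for all disjoint $I_1,I_2$ with $|I_1|=|I_2|\leq s$. After adding almost any positive diagonal matrix to $D$, the following holds: if $DM$ is Hermitian and $M$ preserves $\F^A$ for every down-set $A$ of $(I,\preceq)$, then $M$ is scalar.
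\end{lmm}

\begin{proof}
The operator $M$ is self-adjoint for the inner product $D$, so it commutes with the orthogonal projections onto its invariant subspaces. Also $Me_{u_0}=\lambda e_{u_0}$ for some real $\lambda$.

Let $T\neq\{u_0\}$ be a class of $I$. Let $B$ be the set of elements strictly below $T$, and $R$ the set of elements incomparable with it. Then $u_0\in R$ and $|T|\leq s\leq|R|$. On the quotient $\F^I/\F^B$, the operator $M$ is self-adjoint for the Schur complement $D'$ of $D[B]$, and it preserves $\F^T$ and $\F^R$. Put
\[c=D'[T,u_0],\qquad Q=D'[T,R]\,D'[R]^{-1}D'[R,T].\]
Projecting $e_{u_0}$ to $\F^T$ shows that $D'[T]^{-1}c$ lies in the $\lambda$-eigenspace of $M$. Projecting from $\F^T$ to $\F^R$ and back shows that $M$ commutes on $\F^T$ with $D'[T]^{-1}Q$.

Neither $c$ nor $Q$ depends on the diagonal entries indexed by $T$. As the diagonal entries indexed by $B$ tend to infinity, $D'[T,R]$ tends to $D[T,R]$. So for almost every diagonal, $c$ has no zero entry and $Q$ is positive definite.

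Suppose that $M\neq\lambda$ on $\F^T$. The orthogonal complement of its $\lambda$-eigenspace there contains an eigenvector $y$ of $D'[T]^{-1}Q$. Write $D'[T]=F+\diag(a)$, where $F$ has zero diagonal. Then, for some scalar $\theta$,
\[(\theta Q-F)y=\diag(a)\,y,\qquad c^*y=0.\]
Fix $Q$, $F$, and $c$, and count the complex vectors $a$ for which this has a nonzero solution. Suppose $y$ has a given support of size $m$. Then $y$ has $m-2$ parameters up to scaling, and $\theta$ has one. They determine $a$ on the support, and $a$ has $|T|-m$ other entries. The total is $|T|-1$. So these vectors $a$ lie in a proper algebraic subset of $\mathbb{C}^T$, which almost every real $a$ avoids.

By Fubini's theorem, for almost every diagonal, $M$ acts as $\lambda$ on the block of every class. Then $M-\lambda$ is nilpotent and self-adjoint, so it is zero.
\end{proof}

\begin{proof}[\rm\bf Proof of Theorem \ref{Rays}]
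Take $I$ and $U$ from Lemma \ref{Terminals}, and let $Y=I\cup U$. For a positive definite $\Theta\in\Sy(H[Y])$, let $D$ be the Schur complement of $\Theta[U]$. If the support of $\Theta$ is a family of paths from Lemma \ref{Terminals}(c), then $D[I_1,I_2]$ has exactly one nonzero entry in each row and column. So almost every $\Theta$ gives a matrix $D$ satisfying the hypothesis of Lemma \ref{Scalar}. Increase the diagonal of $\Theta$ on $I$ so that the conclusion holds too.

For $y\in\F^I$, let $Ey$ be the extension of $y$ to $Y$ for which $\Theta Ey$ vanishes on $U$. On $I$ we have $\Theta Ey=Dy$. The range of $E$ is the $\Theta$-orthogonal complement of $\F^U$.

Split $\Theta$ by Lemma \ref{Invariance}. Since $U$ is a down-set, the $\Theta$-self-adjoint operator $\Theta^{-1}\Theta_J$ preserves $\F^U$ and the range of $E$. So $\Theta_JE=\Theta EM_J$ for some $M_J$, and $DM_J=E^*\Theta_JE$ is Hermitian. If $A$ is a down-set of $I$, then $A\cup U$ is a down-set of $Y$, so $M_J$ preserves $\F^A$. Hence each $M_J$ is scalar. These scalars sum to one, so some $J$ has
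\[\Theta_JE=\lambda\,\Theta E\qquad\text{with }\lambda\neq0.\]

As $J$ has treewidth $\leq k$, there is a partition $(Y_1,S,Y_2)$ of $Y$ with $|S|\leq k+1$, with no edge of $J$ between $Y_1$ and $Y_2$, and with $|Y_i\cap I|\leq\frac23|I|$ for both $i$ \cite{RS2}. Then $|Y_i\cap I|\geq\frac73s-s>s$. Choose $I_i\subseteq Y_i\cap I$ of size $|S|+1\leq s$. Choose $y\neq0$ supported on $I_1$ such that $Ey$ vanishes on $S$.

Let $h$ agree with $Ey$ on $Y_2$ and vanish elsewhere. It is supported on $U\cap Y_2$. On $Y_2$ we have $\Theta_Jh=\Theta_JEy=\lambda\Theta Ey$, and the last vector vanishes on $U$. So $h^*\Theta_Jh=0$, and therefore $\Theta_Jh=0$. Reading this on $I_2$ gives $D[I_2,I_1]y=0$. But $D[I_2,I_1]$ is nonsingular, a contradiction.
\end{proof}

\section{Characterizing}\label{Characterizing}

In this section $G$ is again arbitrary. It remains to account for the cliques.

\begin{lmm}\label{Cliques}
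Let $G$ be connected, not complete, and without a clique cutset. If $G$ satisfies $(0_k)$, then every clique of $G$ has at most $k$ vertices.
\end{lmm}

\begin{proof}
Let $K$ be a maximal clique of size $m\geq k+1$, and let $C=V(G)\setminus K$. As there is no clique cutset, $C$ is connected and every vertex of $K$ has a neighbor in $C$. Specify $1$ on the diagonal and on the edges within $C$. Specify $-1/(m-1)$ on the other edges.

In a Gram representation of a completion, all vertices of $C$ would receive the same vector. This would give $m+1$ unit vectors with pairwise inner products $-1/(m-1)$, whose sum has negative squared norm. So there is no completion.

The partial matrix is completable on $J$ if we can color $J$ with the $m$ vertices of a regular simplex so that exactly the edges within $C$ are monochromatic. Let $J$ be a clique or have treewidth $\leq k$, and add isolated vertices to make it spanning. If $J$ lacks an edge of $K$, give its ends one color, give the rest of $K$ distinct colors, and give $C$ the spare color. Otherwise, color $K$ with all $m$ colors. Each component of $J[C]$ has no edge to some vertex of $K$, either by the maximality of $K$ or because $J$ has no $K_{m+1}$ minor. Give the component that vertex's color. Thus $(0_k)$ fails.
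\end{proof}

\begin{proof}[\rm\bf Proof of Theorem \ref{Main}]
We take the implications in turn.

$(A_k)\rightarrow(0_k)$ and $(A_k)\rightarrow(E_k)$. Each summand of $G$ is a clique or has treewidth $\leq k$, so it has a Gram representation or a realization of the given data. Two such configurations are congruent on a common clique, and an isometry glues them along it.

$(0_k)\rightarrow(A_{82(k+5)})$. Padding with zeros shows that $(0_k)$ passes to induced subgraphs. The graph $G$ is a clique-sum of connected induced subgraphs without clique cutsets. Let $G'$ be one that is not complete. By Lemma \ref{Cliques}, its cliques have treewidth $\leq k$. So the subgraphs of treewidth $\leq k$ alone decide completability on $G'$. By Theorem \ref{Rays}, the treewidth of $G'$ is less than $82(k+5)$.

$(E_k)\rightarrow(0_k)$ over $\mathbb{R}$. Let $\mathcal{J}$ consist of the cliques and the subgraphs of treewidth $\leq k$. The squared lengths realizable on $J$ form a convex cone. It is closed, because bounded lengths confine each component of $J$ to a bounded set, up to translation. Its dual is $\{\Omega\in\Sy_+(J):\Omega\mathbf{1}=0\}$. So $(E_k)$ implies that every $\Omega\in\Sy_+(G)$ with $\Omega\mathbf{1}=0$ lies in $\sum_{J\in\mathcal{J}}\Sy_+(J)$. By diagonal scaling, so does every $\Omega\in\Sy_+(G)$ with a nowhere-zero kernel vector.

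Now let $\Omega$ generate an extreme ray and have no such kernel vector. Then its whole kernel vanishes at some vertex $v$. So $\Omega-\varepsilon e_ve_v^T$ is positive semidefinite for small $\varepsilon$, and $\Omega$ is a multiple of $e_ve_v^T$. Thus every extreme ray lies in $\sum_{J\in\mathcal{J}}\Sy_+(J)$, and (\ref{Duality}) gives $(0_k)$.
\end{proof}

\end{document}
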